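# Integral functionals on $L^p$-spaces: infima over sub-level sets without coercivity

Claude

*Autonomous unpublished manuscript*

**Abstract:** Ricceri proved that the infimum of a weighted mean of $\varphi(u)$, over the functions $u\in L^p(T,Y)$ for which the mean of $\psi(u)$ is at most $r$, equals $\inf_{\psi^{-1}(r)}\varphi$. He assumed that $Y$ is reflexive, that $\varphi,\psi$ are sequentially weakly lower semicontinuous, and that the functionals $\varphi+\lambda\psi$ are coercive and have a unique global minimum. He asked whether coercivity is needed.

Assuming only that the functionals $\varphi+\lambda\psi$ are bounded below, we give a necessary and sufficient condition for the formula, and a two-sided estimate of the error when it fails. The condition is the same for all weights not concentrated on one atom.

We also settle the question on coercivity. If that hypothesis is simply deleted, the formula still holds on a non-empty open set of levels $r$. This is optimal: for polynomials on $\mathbf R^2$, the set of levels where it holds can be any interval $]c,d[$ with $0<c<d<+\infty$. In every non-reflexive space, the formula can fail at almost every level, even under coercivity.

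**Key words:** Integral functional; sub-level set; non-coercive problem; global minimum; duality gap; Baire category; reflexivity.

**2020 Mathematics Subject Classification:** 49J27; 49N15; 46B10; 90C26.

&nbsp;

Throughout, we fix a $\sigma$-finite measure space $(T,\mathcal F,\mu)$ with $\mu(T)>0$, an exponent $p>0$, a real Banach space $Y$, two functions $\varphi,\psi:Y\to\mathbf R$ and two numbers $0\le a<b\le+\infty$. For $\lambda\in[0,+\infty[$, we write
$$L_\lambda=\varphi+\lambda\psi\ ,\qquad g(\lambda)=\inf_YL_\lambda\ .$$
Our only standing assumption is that $g(\lambda)>-\infty$ for all $\lambda\in\,]a,b[$.

Let $M_\lambda$ be the set of global minima of $L_\lambda$, and let $M_{+\infty}=\emptyset$. With $\inf\emptyset=+\infty$ and $\sup\emptyset=-\infty$, put
$$\alpha=\max\Big\{\inf_Y\psi,\sup_{M_b}\psi\Big\}\ ,\qquad \beta=\min\Big\{\sup_Y\psi,\inf_{M_a}\psi\Big\}\ ,\qquad P=\bigcup_{\lambda\in]a,b[}\psi(M_\lambda)\ .$$

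A *weight* is a non-negative $\gamma\in L^1(T)\setminus\{0\}$. It determines the probability measure $\nu=\gamma\mu/\int_T\gamma\,d\mu$. We call $u\in L^p(T,Y)$ *admissible at the level $r$* if $\varphi(u)$ and $\psi(u)$ are $\nu$-integrable and $\int_T\psi(u)\,d\nu\le r$. The space $L^p(T,Y)$ always refers to $\mu$. Set
$$W_\gamma(r)=\inf\Big\{\int_T\varphi(u)\,d\nu:\ u\text{ admissible at the level }r\Big\}\ ,\qquad v(r)=\inf_{\psi^{-1}(r)}\varphi\ .$$
We study the formula
$$W_\gamma(r)=v(r)\ .\tag{1}$$
In this notation, Ricceri's theorem reads as follows.

**THEOREM A** ([13], Theorem 1). – *Let $Y$ be reflexive and let $\varphi,\psi$ be sequentially weakly lower semicontinuous and bounded below by a multiple of $-(1+\|y\|^p)$. Suppose that $\alpha<\beta$ and that, for every $\lambda\in\,]a,b[$, $L_\lambda$ is coercive and $M_\lambda$ is a singleton. Then (1) holds for every essentially bounded weight and every $r\in\,]\alpha,\beta[$.*

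(In [13], functions with $\int_T\varphi(u)\,d\nu=+\infty$ are also allowed, which does not affect the infimum.) Remark 2 of [13] asks whether coercivity can be omitted. The theorem and the question are repeated in Section 8 of the survey [14], and we know of no later answer.

Our first result needs three definitions.

*The range of levels.* Put $Q(\lambda,\lambda')=\frac{g(\lambda')-g(\lambda)}{\lambda'-\lambda}$. Let $\alpha_*$ and $\beta_*$ be the infimum and the supremum of $Q(\lambda,\lambda')$ for $a<\lambda<\lambda'<b$, and let $I=\,]\alpha_*,\beta_*[$. Under the hypotheses of Theorem A, one has $I=\,]\alpha,\beta[$ (Theorem 4 below). We also put
$$h(r)=\sup_{\lambda\in]a,b[}(g(\lambda)-\lambda r)\ ,\qquad D=\sup_{r\in I}(v(r)-h(r))\ .$$

*Balanced pairs.* A pair $(\lambda,r)\in\,]a,b[\,\times I$ is *balanced* if
$$\inf_{\{\psi\le r\}}L_\lambda=\inf_{\{\psi\ge r\}}L_\lambda\ .$$
Both sides then equal $g(\lambda)$.

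*The constant of a weight.* Let $E_1,E_2,\dots$ be a maximal disjoint family of atoms of $\nu$, possibly finite or empty, with masses $\theta_1\ge\theta_2\ge\cdots$. Put $R_0=1$ and $R_n=1-\theta_1-\dots-\theta_n$. We denote by $\kappa(\gamma)$ the largest $\theta_n$ such that $\theta_n>R_n$, and set $\kappa(\gamma)=0$ if there is none. Thus $\kappa(\gamma)=0$ if $\mu$ is non-atomic, and $\kappa(\gamma)<1$ unless $\nu$ is concentrated on one atom.

**THEOREM 1.** – *Let $I\ne\emptyset$, let $\gamma$ be a weight and let $\kappa=\kappa(\gamma)$. Then, with $0\cdot(+\infty)=0$,*
$$h(r)\le W_\gamma(r)\le\min\{v(r),\,h(r)+\kappa D\}\quad\text{for all }r\in I\ ,\tag{2}$$
$$(1-\kappa)D\le\sup_{r\in I}\,(v(r)-W_\gamma(r))\le D\ .\tag{3}$$
*Moreover, $D=0$ if and only if*
$$\inf_{\psi^{-1}(r)}L_\lambda=\inf_YL_\lambda\quad\text{for every balanced pair }(\lambda,r)\ .\tag{S}$$
*Consequently, (S) implies (1) for every weight and every $r\in I$. Conversely, if (1) holds throughout $I$ for a single weight with $\kappa(\gamma)<1$, then (S) holds.*

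Theorem 1 assumes no reflexivity, semicontinuity, growth condition or coercivity, and neither existence nor uniqueness of minima. Our second result describes what remains of Theorem A when coercivity is deleted and nothing replaces it. Singletons count as intervals, so it covers the case of unique global minima.

**THEOREM 2.** – *Let $Y$ be reflexive, let $\varphi,\psi$ be sequentially weakly lower semicontinuous, and let $\alpha<\beta$. Suppose that $\psi(M_\lambda)$ is a non-empty interval for every $\lambda\in\,]a,b[$.*

*Then the interior $G$ of $P$ is a non-empty subset of $]\alpha,\beta[$, and (1) holds for every weight and every $r\in G$. Moreover, $G$ meets $]r_2,r_1[$ whenever $r_2<r_1$ belong to $P$.*

The third result answers Ricceri's question in the negative. It also shows that Theorem 2, like Theorem A, is true in $Y$ only if $Y$ is reflexive.

**THEOREM 3.** – *(i) Let $0<c<d<+\infty$. There are two polynomials $\varphi,\psi$ on $Y=\mathbf R^2$ which satisfy all the hypotheses of Theorem A except coercivity, with $]a,b[\,=\,]\alpha,\beta[\,=\,]0,+\infty[$, and such that, for every weight with $\kappa(\gamma)=0$,*
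$$\{r>0:\ W_\gamma(r)=v(r)\}=\,]c,d[\ .$$

*(ii) Let $Y$ be any non-reflexive real Banach space. There are $\varphi,\psi$ which satisfy all the other hypotheses of Theorem A, with $]a,b[\,=\,]\alpha,\beta[\,=\,]0,1[$, and such that (1) fails for every weight and every $r\in\,]0,1[$ outside the ternary Cantor set.*

The proof of Theorem 1 uses three lemmas and the following observation. Let $\lambda'<\lambda<\lambda''$ be in $]a,b[$ and let $\{y_n\}$ be a minimizing sequence for $L_\lambda$. The inequality $g(\zeta)\le L_\lambda(y_n)+(\zeta-\lambda)\psi(y_n)$, for $\zeta=\lambda'$ and $\zeta=\lambda''$, gives
$$Q(\lambda,\lambda'')\le\liminf_n\psi(y_n)\le\limsup_n\psi(y_n)\le Q(\lambda',\lambda)\ .\tag{4}$$
So $\{\psi(y_n)\}$ is bounded and its cluster points lie in $[\alpha_*,\beta_*]$.

The first lemma takes the place of the saddle-point theorem of [12], on which Theorem A rests. Its proof is a connectedness argument of the kind usual in minimax theory.

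**LEMMA 1.** – *Let $r\in I$. Then $\inf_Y\psi<r<\sup_Y\psi$, and there is $\lambda$ such that $(\lambda,r)$ is balanced. For every such $\lambda$, one has $h(r)=g(\lambda)-\lambda r$.*

PROOF. Some difference quotient of $g$ is greater than $r$, and another is smaller. By (4), there are $\lambda_1,\lambda_2\in\,]a,b[$ such that the minimizing sequences of $L_{\lambda_1}$ lie eventually in $\{\psi>r\}$, and those of $L_{\lambda_2}$ lie eventually in $\{\psi<r\}$. In particular, both sets are non-empty.

The functions
$$g_-(\lambda)=\inf_{\{\psi\le r\}}L_\lambda\ ,\qquad g_+(\lambda)=\inf_{\{\psi\ge r\}}L_\lambda$$
are therefore finite and concave on $]a,b[$, and so continuous. Since $g_--g_+$ is non-negative at $\lambda_1$ and non-positive at $\lambda_2$, it vanishes somewhere.

Now let $(\lambda,r)$ be balanced. If $\zeta>\lambda$, then $L_\zeta\le L_\lambda+(\zeta-\lambda)r$ on $\{\psi\le r\}$. If $\zeta<\lambda$, the same inequality holds on $\{\psi\ge r\}$. In both cases, $g(\zeta)-\zeta r\le g(\lambda)-\lambda r$. △

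**LEMMA 2.** – *(a) If $r\in\mathbf R$ and $u:T\to Y$ is a measurable function with finitely many values such that $\int_T\psi(u)\,d\nu<r$, then $W_\gamma(r)\le\int_T\varphi(u)\,d\nu$.*

*(b) Put $m(r)=\inf_{\{\psi\le r\}}\varphi$. For every $r\in I$,*
$$h(r)\le W_\gamma(r)\le m(r)\le v(r)\ ,$$
*and the first three terms are finite.*

PROOF. Choose sets $T_n\uparrow T$ with $\mu(T_n)<+\infty$.

(a) The functions $u1_{T_n}$ belong to $L^p(T,Y)$. Since $\nu(T\setminus T_n)\to0$, the integrals of $\varphi(u1_{T_n})$ and $\psi(u1_{T_n})$ tend to those of $\varphi(u)$ and $\psi(u)$. Hence $u1_{T_n}$ is eventually admissible, and (a) follows.

(b) For $u$ admissible and $\lambda\in\,]a,b[$, we have
$$\int_T\varphi(u)\,d\nu\ge g(\lambda)-\lambda\int_T\psi(u)\,d\nu\ge g(\lambda)-\lambda r\ .$$
Thus $-\infty<h(r)\le W_\gamma(r)$. Clearly $m(r)\le v(r)$. By Lemma 1, there is $z$ with $\psi(z)<r$, so $m(r)<+\infty$.

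It remains to show that $W_\gamma(r)\le\varphi(y)$ whenever $\psi(y)\le r$. If $\nu(T_n)=1$ for some $n$, use the admissible function $y1_{T_n}$. Otherwise, apply (a) to the function equal to $y$ on $T_n$ and to $z$ elsewhere, and let $n\to\infty$. △

**LEMMA 3.** – *For every $\sigma\in[0,1]$, there are disjoint sets $A,B\in\mathcal F$ and a number $\tau\in\,]0,1[$ such that*
$$\sigma=\nu(A)+\tau\nu(B)\ ,\qquad \nu(B)\le\kappa(\gamma)\ .$$

PROOF. We use Kakeya's greedy procedure [7]. Start from $A=\emptyset$ and $\sigma_0=\sigma$. Suppose that, before step $n$, the remainder $\sigma_{n-1}=\sigma-\nu(A)$ lies in $[0,R_{n-1}]$.

- If $\sigma_{n-1}\le R_n$, leave $A$ unchanged.
- If $\sigma_{n-1}>R_n$ and $\sigma_{n-1}\ge\theta_n$, add $E_n$ to $A$.
- If $R_n<\sigma_{n-1}<\theta_n$, stop and take $B=E_n$, $\tau=\sigma_{n-1}/\theta_n$.

In the third case $\theta_n\le\kappa(\gamma)$, and we are done. In the first two, the new remainder lies in $[0,R_n]$.

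If the third case never occurs, the last (or limiting) remainder lies between $0$ and the mass of $T\setminus\bigcup_nE_n$. This set contains no atoms, so it has a subset whose mass equals that remainder. Add this subset to $A$, and take $B=\emptyset$, $\tau=1/2$. △

*Proof of Theorem 1.* By Lemma 1, every $r\in I$ occurs in a balanced pair, and for every balanced pair
$$\inf_{\psi^{-1}(r)}L_\lambda-g(\lambda)=v(r)-h(r)\ .\tag{5}$$
Hence (S) is equivalent to $D=0$.

Put $\Delta=\sup_I(v-W_\gamma)$. Lemma 2 gives $0\le\Delta\le D$. By the same lemma, it remains to prove that, for each $r\in I$,
$$W_\gamma(r)\le h(r)+\kappa D\tag{6}$$
and, when $\kappa<1$ and $\Delta<+\infty$,
$$v(r)-h(r)\le\frac{\Delta}{1-\kappa}\ .\tag{7}$$

Choose $\lambda$ such that $(\lambda,r)$ is balanced, and put $\ell(s)=g(\lambda)-\lambda s$, so that $h(r)=\ell(r)$. There are minimizing sequences $\{y_n\},\{z_n\}$ for $L_\lambda$ with $\psi(y_n)\le r\le\psi(z_n)$. By (4), after passing to subsequences,
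$$\psi(y_n)\to c\ ,\qquad\psi(z_n)\to d\ ,\qquad\varphi(y_n)\to\ell(c)\ ,\qquad\varphi(z_n)\to\ell(d)\ ,$$
where $c,d$ are real and $\alpha_*\le c\le r\le d\le\beta_*$.

If $c=r$, then $W_\gamma(r)\le m(r)\le\lim_n\varphi(y_n)=h(r)$, and both (6) and (7) follow.

Suppose that $c<r$. Every $s\in\,]c,d[$ belongs to $I$ and satisfies $\psi(y_n)<s<\psi(z_n)$ for large $n$. So $(\lambda,s)$ is balanced, $h(s)=\ell(s)$, and $m(s)\le\ell(c)$. Therefore the number
$$\omega=\sup_{s\in]c,d[}(m(s)-\ell(s))$$
satisfies $0\le\omega\le\min\{D,\lambda(d-c)\}$. In particular, $\omega$ is finite even if $D$ is not. We claim that
$$W_\gamma(s)\le\ell(s)+\kappa\omega\quad\text{for all }s\in\,]c,d]\ .\tag{8}$$

Fix $s'\in\,]c,s[$ and $\varepsilon>0$. Write $s'=c+\sigma(d-c)$, and let $A,B,\tau$ be given by Lemma 3. The point $t=c+\tau(d-c)$ lies in $]c,d[$, so there is $w\in Y$ with
$$\psi(w)\le t\ ,\qquad\varphi(w)\le\ell(t)+\omega+\varepsilon\ .$$
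Let $u_n$ be equal to $z_n$ on $A$, to $w$ on $B$, and to $y_n$ elsewhere. We have
$$\nu(A)d+\nu(B)t+(1-\nu(A)-\nu(B))c=s'\ .$$
Since $\ell$ is affine, it follows that
$$\lim_n\int_T\psi(u_n)\,d\nu\le s'<s\ ,\qquad\lim_n\int_T\varphi(u_n)\,d\nu\le\ell(s')+\kappa(\omega+\varepsilon)\ .$$
Lemma 2(a) gives $W_\gamma(s)\le\ell(s')+\kappa(\omega+\varepsilon)$. Letting $\varepsilon\to0$ and $s'\to s$, we obtain (8).

Taking $s=r$ in (8) proves (6). Next, for $s\in\,]c,d[$, (8) yields
$$m(s)-\ell(s)\le(v(s)-W_\gamma(s))+(W_\gamma(s)-\ell(s))\le\Delta+\kappa\omega\ .$$
Hence $\omega\le\Delta+\kappa\omega$. As $\omega$ is finite, $\omega\le\Delta/(1-\kappa)$. Using (8) at $r$ once more, we get
$$v(r)-h(r)\le\Delta+\kappa\omega\le\frac{\Delta}{1-\kappa}\ ,$$
which is (7). △

For Theorem 2 we need some elementary facts on the sets $M_\lambda$. The monotonicity in (a) is well known (see [14], Proposition 3.1).

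**LEMMA 4.** – *(a) If $0\le\lambda<\lambda'<+\infty$, $y\in M_\lambda$ and $z\in M_{\lambda'}$, then $\psi(z)\le Q(\lambda,\lambda')\le\psi(y)$. If moreover $\psi(y)=\psi(z)$, then $y,z\in M_\lambda\cap M_{\lambda'}$.*

*(b) For every $y\in Y$, the set $\{\lambda\in[0,+\infty[\,:y\in M_\lambda\}$ is closed.*

*(c) If $M_\lambda\ne\emptyset$ for all $\lambda\in\,]a,b[$, then $\alpha\le\alpha_*=\inf P$ and $\sup P=\beta_*\le\beta$.*

PROOF. The first part of (a) follows from
$$L_{\lambda'}(z)-L_\lambda(z)\le g(\lambda')-g(\lambda)\le L_{\lambda'}(y)-L_\lambda(y)\ .$$
If $\psi(y)=\psi(z)$, minimality forces $\varphi(y)=\varphi(z)$, which gives the second part.

For (b), pass to the limit in $\lambda$ in the inequalities $L_\lambda(y)\le L_\lambda(x)$, $x\in Y$.

For (c), note that by (a) each point of $P$ lies between two difference quotients, and each difference quotient lies between two points of $P$. Applying (a) with $\lambda=a$, and with $\lambda'=b$ when $b$ is finite, gives $P\subseteq[\alpha,\beta]$. △

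**LEMMA 5.** – *Let $Y$ be reflexive, let $\varphi,\psi$ be sequentially weakly lower semicontinuous, and let $\lambda\in[0,+\infty[$. Every bounded minimizing sequence $\{y_n\}$ for $L_\lambda$ has a subsequence converging weakly to some $y\in M_\lambda$. If $\lambda>0$, then $\psi(y_n)\to\psi(y)$ along that subsequence.*

*This applies, in particular, if $y_n\in M_{\lambda_n}$, $\lambda_n\to\lambda$, and both $\{y_n\}$ and $\{\psi(y_n)\}$ are bounded.*

PROOF. Reflexivity and semicontinuity give the subsequence, with $y\in M_\lambda$ and $L_\lambda(y_n)\to L_\lambda(y)$. Along it,
$$\limsup_n\lambda\psi(y_n)=L_\lambda(y)-\liminf_n\varphi(y_n)\le\lambda\psi(y)\ .$$
For $\lambda>0$, this and the semicontinuity of $\psi$ give $\psi(y_n)\to\psi(y)$.

In the particular case, for each $x\in Y$,
$$L_\lambda(y_n)\le L_{\lambda_n}(x)+(\lambda-\lambda_n)\psi(y_n)\to L_\lambda(x)\ ,$$
so $\{y_n\}$ is minimizing for $L_\lambda$. △

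*Proof of Theorem 2.* By Lemma 4(c), $G\subseteq I\subseteq\,]\alpha,\beta[$. If $r\in G$, then $r=\psi(y)$ for some $\lambda\in\,]a,b[$ and $y\in M_\lambda$. Thus
$$v(r)\le\varphi(y)=g(\lambda)-\lambda r\le h(r)\ ,$$
and (1) follows from Lemma 2(b).

Next, $P$ has at least two points. Otherwise, by Lemma 4(a), one point $y$ would belong to $M_\lambda$ for all $\lambda\in\,]a,b[$. By Lemma 4(b), $y\in M_a$, so $\beta\le\psi(y)$. If $b<+\infty$, then also $y\in M_b$. If $b=+\infty$, dividing $L_\lambda(y)\le L_\lambda(x)$ by $\lambda$ and letting $\lambda\to+\infty$ gives $\psi(y)=\inf_Y\psi$. In both cases $\psi(y)\le\alpha$, contrary to $\alpha<\beta$.

It therefore suffices to prove the last assertion. Let $r_2<r_1$, with $r_i\in\psi(M_{\lambda_i})$ and $\lambda_i\in\,]a,b[$. Suppose, for a contradiction, that
$$P\cap[r_2,r_1]\ \text{contains no non-degenerate interval.}\tag{9}$$
Then the intervals $\psi(M_{\lambda_1})$ and $\psi(M_{\lambda_2})$ are disjoint, and Lemma 4(a) gives $\lambda_1<\lambda_2$. For $\lambda\in J:=\,]\lambda_1,\lambda_2[$, the interval $\psi(M_\lambda)$ is contained in $[r_2,r_1]$. By (9), it is a single point, which we call $\rho(\lambda)$.

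Let $Z$ be the set of points of $J$ having no neighbourhood on which $\rho$ is constant. It is closed in $J$. It is also non-empty. Otherwise $\rho$ would be constant on $J$, and Lemma 4(a),(b) would produce a point of $M_{\lambda_1}\cap M_{\lambda_2}$.

For $k\in\mathbf N$, put
$$F_k=\{\lambda\in J:\ M_\lambda\text{ contains a point of norm at most }k\}\ .$$
These sets cover $J$ and are closed in $J$ by Lemma 5. Baire's theorem, applied to the locally compact space $Z$, gives $k$ and an open interval $U\subseteq J$ such that
$$\emptyset\ne U\cap Z\subseteq F_k\ .$$

We show that $U\subseteq F_k$. Let $\lambda\in U\setminus Z$. The component of $U\setminus Z$ containing $\lambda$ is an open interval on which $\rho$ is constant, and it has an endpoint $\lambda'\in U\cap Z$. By Lemma 4(a),(b), $M_\lambda\subseteq M_{\lambda'}$. Hence $\rho(\lambda)=\rho(\lambda')$, and Lemma 4(a) gives $M_\lambda=M_{\lambda'}$. As $\lambda'\in F_k$, we get $\lambda\in F_k$.

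Now let $\zeta_n\to\lambda$ in $U$, and choose $y_n\in M_{\zeta_n}$ with $\|y_n\|\le k$. By Lemma 5, every subsequence of $\{\rho(\zeta_n)\}$ has a further subsequence tending to $\rho(\lambda)$. So $\rho$ is continuous on $U$. It is not constant there, because $U$ meets $Z$. Thus $\rho(U)$ is a non-degenerate interval, which contradicts (9). △

For Theorem 3(ii), we use the following classical result of Singer and Pełczyński.

**THEOREM B** ([11], [15]). – *Every non-reflexive real Banach space contains a bounded basic sequence on which some continuous linear functional is identically equal to $1$.*

*Proof of Theorem 3.* (i) Put $s=\sqrt c$, $t=\sqrt d$, $\lambda_0=(t-s)(2t-s)$ and
$$q_\lambda(x)=x^2\big((x-s)^2+\lambda-\lambda_0\big)\ .$$
For $(x,z)\in\mathbf R^2$, define
$$\varphi(x,z)=q_0(x)+\big((x-s)(x-t)z-1\big)^2\ ,\qquad\psi(x,z)=x^2\ .$$
Both polynomials are bounded below, and $L_\lambda$ is the sum of $q_\lambda(x)$ and the last square. That square is the familiar device for producing a polynomial which does not attain its infimum. It vanishes for exactly one $z$ if $x\notin\{s,t\}$, and it equals $1$ if $x\in\{s,t\}$. Hence $g(\lambda)=\min q_\lambda$, and the points of $M_\lambda$ correspond bijectively to the global minima of $q_\lambda$ different from $s$ and $t$.

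For $\lambda>\lambda_0$, the only global minimum of $q_\lambda$ is $0$. For $\lambda=\lambda_0$, the global minima are $0$ and $s$.

Let $0\le\lambda<\lambda_0$. Then $q_\lambda(s)<0=q_\lambda(0)$, and $q_\lambda(-x)>q_\lambda(x)$ for $x>0$. So the global minima of $q_\lambda$ are positive. Moreover,
$$q_\lambda'(x)=2x\big((x-s)(2x-s)-(\lambda_0-\lambda)\big)\ .$$
The quadratic factor has two simple roots. The smaller one, if positive, is a strict local maximum of $q_\lambda$. So the larger one, $x_\lambda$, is the only global minimum. The map $\lambda\mapsto x_\lambda$ is a decreasing bijection of $[0,\lambda_0[$ onto $]s,t]$.

Thus $M_\lambda$ is a singleton for all $\lambda>0$, and $M_0=\emptyset$. With $a=0$ and $b=+\infty$, we get
$$\alpha=0\ ,\qquad\beta=+\infty\ ,\qquad P=\{0\}\,\cup\,]c,d[\ ,\qquad I=\,]0,d[\ .$$
By Theorem 2, (1) holds on $]c,d[$.

Let $r>0$ with $r\notin\,]c,d[$, and let $\lambda\ge0$. The set $\psi^{-1}(r)$ consists of two lines, on each of which $L_\lambda$ attains its infimum. This set misses $M_\lambda$, so
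$$v(r)>g(\lambda)-\lambda r\ .\tag{10}$$
If $r\le c$, then (10) and Lemma 1 give $v(r)>h(r)$, while $W_\gamma(r)=h(r)$ by (2). If $r\ge d$, apply Lemma 2(a) to the constants $(x,z)$ with $s<x<t$ and $(x-s)(x-t)z=1$, and let $x\to t$. This gives $W_\gamma(r)\le q_0(t)=g(0)$, and $g(0)<v(r)$ by (10).

(ii) Let $\mathbf N=\{1,2,\dots\}$. Relabel the basic sequence of Theorem B as $\{e_{k,n}\}_{k,n\in\mathbf N}$, and let $f\in Y^*$ be equal to $1$ on it. For $\sigma\in\mathbf N^{\mathbf N}$, put
$$x_\sigma=\sum_{k=1}^\infty2^{-k}e_{k,\sigma(k)}\ ,\qquad\xi(\sigma)=2\sum_{k=1}^\infty3^{-(\sigma(1)+\dots+\sigma(k))}\ .$$
The points $x_\sigma$ are distinct and form a bounded set $K\subseteq f^{-1}(1)$. The numbers $\xi(\sigma)$ belong to the Cantor set, are positive, and have infimum $0$.

Suppose that $x_{\sigma_j}\to x$ weakly. Then $x$ lies in the closed span of the basic sequence, and its coefficients $c_{k,n}$ are the limits of those of $x_{\sigma_j}$. So $c_{k,n}\in\{0,2^{-k}\}$, and $c_{k,n}\neq0$ exactly when $\sigma_j(k)=n$ for all large $j$. For each $k$, this occurs for at most one $n$. Since $\sum_{k,n}c_{k,n}=f(x)=1$, it occurs for exactly one $n$, which we call $\sigma(k)$. Thus $x=x_\sigma$, $\sigma_j\to\sigma$ pointwise, and $\xi(\sigma_j)\to\xi(\sigma)$.

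Let $\chi:[0,1]\to[0,1]$ be the Cantor function. We have
$$\chi(\xi(\sigma))=\sum_{k=1}^\infty2^{-(\sigma(1)+\dots+\sigma(k))}\ .$$
Each number in $]0,1]$ has exactly one non-terminating binary expansion, so $\chi\circ\xi$ is a bijection of $\mathbf N^{\mathbf N}$ onto $]0,1]$.

Put $H(s)=\int_0^s(\chi(t)-1)\,dt$, choose $e\ne0$ with $f(e)=0$, and let $\Sigma=\{se:0\le s\le1\}$. Define
$$(\psi(y),\varphi(y))=\begin{cases}(\xi(\sigma),\,H(\xi(\sigma)))&\text{if }y=x_\sigma\in K\ ,\\ (s,\,1)&\text{if }y=se\in\Sigma\ ,\\ (1+\|y\|,\,1+\|y\|)&\text{otherwise.}\end{cases}$$
The set $K\cup\Sigma$ is bounded and sequentially weakly closed. The restrictions of $\varphi$ and $\psi$ to it are sequentially weakly continuous, with values in $[-1,1]$. Hence $\varphi$ and $\psi$ are sequentially weakly lower semicontinuous on $Y$, bounded below and coercive.

Let $\lambda\in[0,1]$. The convex function $s\mapsto H(s)+\lambda s$ attains its minimum on $[0,1]$ exactly where $\chi(s)=1-\lambda$, and this minimum is at most $0$. Outside $K$, we have $L_\lambda\ge1$. So, for $\lambda\in[0,1[$, the set $M_\lambda$ consists of the unique $x_\sigma$ with $\chi(\xi(\sigma))=1-\lambda$. In particular, $\psi(M_0)=\{1\}$. The functional $L_1$ is positive with infimum $0$, so $M_1=\emptyset$. With $a=0$ and $b=1$, we obtain $\alpha=0$ and $\beta=1$.

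Finally, let $r\in\,]0,1[$ be outside the Cantor set. Then $\psi^{-1}(r)=\{re\}$, so $v(r)=1$. Lemma 2(a), applied to a constant $x_\sigma$ with $\xi(\sigma)<r$, gives $W_\gamma(r)\le0$. △

**REMARK 1.** – Several ingredients above have precedents.

For non-atomic measures, the equality $W_\gamma=h$ contained in (2) is a classical consequence of Lyapunov's convexity theorem (see [2], [6]). For finite sums, bounds on the duality gap in terms of the largest summand come from the Shapley–Folkman lemma ([1], [3]). The proof of (8) follows that idea, with the largest atom replaced by $\kappa(\gamma)\le\theta_1$. Strong duality for a single inequality constraint on $Y$ is characterized, in other terms, in [5].

The step from (8) to (7) is the self-improvement argument used for approximately convex functions. There, the constant $1/(1-\kappa)$ appears in [9] and [10] for two atoms, and in [4] for finitely many equal atoms.

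The use of Baire's theorem on the set $Z$ is modelled on the usual proof of Sierpiński's theorem on countable partitions of an interval into closed sets.

**REMARK 2.** – The proof of Theorem A in arXiv:1312.5715 obtains $W_\gamma(r)\le v(r)$ by setting a constant function equal to $0$ outside a set of finite measure. If $\mu(\{\gamma>0\})=+\infty$ and $\psi(0)>r$, the resulting function is not admissible. Lemma 2 covers this case too.

**REMARK 3.** – *For every weight, the constant $\kappa$ in (2) is optimal.* We may suppose that $\kappa=\theta_N>R_N$ for some $N$. Put
$$\eta=\frac{\theta_N-R_N}{4}\ ,\qquad r=\frac{\theta_N+R_N}{2}\ .$$
On $Y=\mathbf R$, with $a=0$ and $b=+\infty$, let $\psi(y)=y$, $\delta(y)=\mathrm{dist}(y,[0,1])$ and $\varphi_0(y)=-y+\delta(y)^2$. Let $\varphi=\varphi_0$ on $\{0,1\}$ and $\varphi=\varphi_0+\eta^2$ elsewhere.

Since $M_1=\{0,1\}$, we have $r\in I$ and the pair $(1,r)$ is balanced. So $h(r)=-r$ and $v(r)-h(r)=\eta^2$. For any balanced pair $(\lambda,s)$, the convexity of $\varphi_0$ gives $\varphi_0(s)+\lambda s\le g(\lambda)$, that is, $\varphi_0(s)\le h(s)$. Hence $D=\eta^2$.

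For $u$ admissible at the level $r$,
$$\int_T\varphi(u)\,d\nu-h(r)=\Big(r-\int_Tu\,d\nu\Big)+\int_T\delta(u)^2d\nu+\eta^2\nu(\{u\notin\{0,1\}\})\ ,$$
and the three terms are non-negative. The function $u$ is almost everywhere constant on each atom. If its value on one of $E_1,\dots,E_N$ is neither $0$ nor $1$, the third term is at least $\kappa\eta^2$. Otherwise, the truncation of $u$ to $[0,1]$ has mean at most $R_N$ or at least $\theta_N$, so
$$\Big(r-\int_Tu\,d\nu\Big)+\int_T\delta(u)\,d\nu\ge2\eta\ .$$
One of the first two terms is then at least $\eta^2$. Together with (2), this gives $W_\gamma(r)=h(r)+\kappa D$.

**REMARK 4.** – *For every weight, the constant $1-\kappa$ in (3) is optimal up to a factor $2$.* On $Y=\mathbf R$, with $a=0$ and $b=2$, let $\psi(y)=y$, $F(y)=\big||y|-1\big|$ and $\varphi(y)=F(y)-y$. Then $g(\lambda)=-|\lambda-1|$, $I=\,]-1,1[$, $h(r)=-r$ on $I$, and $D=1$.

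Let $u$ be admissible at the level $r\in I$, let $w$ be its truncation to $[-1,1]$, and let $\bar u,\bar w$ be their means. The function $\varphi$ is non-increasing, $F$ is $1$-Lipschitz, and $F(u)=F(w)+|u-w|$. Therefore
$$v(r)-\int_T\varphi(u)\,d\nu\le F(\bar u)-\int_TF(u)\,d\nu\le F(\bar w)-\int_TF(w)\,d\nu=2\min\Big\{\int_Tw^+d\nu,\int_Tw^-d\nu\Big\}\ .$$
The last quantity is at most $2(1-\kappa)$, since one of $w^+,w^-$ vanishes on any given atom. In particular, the condition $\kappa(\gamma)<1$ cannot be removed from the converse statement in Theorem 1.

We turn to consequences of Theorem 1. The first contains Theorem A and identifies the exact substitute for uniqueness in the coercive case.

**THEOREM 4.** – *Let $Y$ be reflexive, let $\varphi,\psi$ be sequentially weakly lower semicontinuous, let $\alpha<\beta$, and let $L_\lambda$ be coercive for every $\lambda\in\,]a,b[$. Then $I=\,]\alpha,\beta[$.*

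*If $\psi(M_\lambda)$ is an interval for every $\lambda\in\,]a,b[$, then (1) holds for every weight and every $r\in\,]\alpha,\beta[$. Otherwise, for every weight with $\kappa(\gamma)<1$, (1) fails for some $r\in\,]\alpha,\beta[$.*

PROOF. For $\lambda\in\,]a,b[$, the minimizing sequences of $L_\lambda$ are bounded, so $M_\lambda\ne\emptyset$. By Lemma 4(c), the equality $I=\,]\alpha,\beta[$ reduces to $\beta\le\beta_*$ and $\alpha_*\le\alpha$.

Suppose that $\beta_*<+\infty$. Take $\lambda_n\downarrow a$ in $]a,b[$ and $y_n\in M_{\lambda_n}$. Then $\psi(y_1)\le\psi(y_n)\le\beta_*$ and
$$L_{\lambda_1}(y_n)\le L_{\lambda_n}(0)+(\lambda_1-\lambda_n)\psi(y_n)\ .$$
By coercivity, $\{y_n\}$ is bounded. Lemma 5 gives a weak subsequential limit $y\in M_a$, and $\psi(y)\le\beta_*$ by semicontinuity. So $\beta\le\beta_*$.

Suppose that $\alpha_*>-\infty$. If $b<+\infty$, the same argument with $\lambda_n\uparrow b$ gives $y\in M_b$. Since $b>0$, Lemma 5 also gives $\psi(y)=\lim_n\psi(y_n)\ge\alpha_*$. If $b=+\infty$, fix $\lambda_1>a$. For every $x\in Y$ and $\lambda>\lambda_1$,
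$$\alpha_*\le Q(\lambda_1,\lambda)\le\frac{L_\lambda(x)-g(\lambda_1)}{\lambda-\lambda_1}\ ,$$
and the right-hand side tends to $\psi(x)$ as $\lambda\to+\infty$. In both cases $\alpha_*\le\alpha$.

By Theorem 1, it remains to show that (S) holds exactly when all the sets $\psi(M_\lambda)$ are intervals. If $(\lambda,r)$ is balanced, Lemma 5 gives $y,z\in M_\lambda$ with $\psi(y)\le r\le\psi(z)$. So, if $\psi(M_\lambda)$ is an interval, it contains $r$, and (S) follows.

Conversely, assume (S), and let $y,z\in M_\lambda$ with $\psi(y)<r<\psi(z)$. Then $r\in I$ and $(\lambda,r)$ is balanced. By (S), $L_\lambda$ has a minimizing sequence in $\psi^{-1}(r)$, and Lemma 5 gives $r\in\psi(M_\lambda)$. △

The next consequence gives (1) on the whole of $I$ without any compactness. For a $C^1$ functional $L$ on $Y$, call $c\in\mathbf R$ an *asymptotic critical value* if there is a sequence $\{y_n\}$ with $L(y_n)\to c$ and $\|L'(y_n)\|\to0$. We use the mountain pass theorem in the following form.

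**THEOREM C** ([8], Theorem 4.3). – *Let $L$ be a $C^1$ functional on a Banach space, and let $c$ be the infimum of $\max_{[0,1]}L\circ\pi$ over all continuous paths $\pi$ joining two given points $y_0,y_1$. If $c>\max\{L(y_0),L(y_1)\}$, then $c$ is an asymptotic critical value of $L$.*

**THEOREM 5.** – *Let $\varphi,\psi$ be $C^1$, let $I\ne\emptyset$ and let $\delta\ge0$. Suppose that, for every $\lambda\in\,]a,b[$, the functional $L_\lambda$ has no asymptotic critical value greater than $g(\lambda)+\delta$. Then, for every weight and every $r\in I$,*
$$v(r)-\delta\le W_\gamma(r)\le v(r)\ .$$

PROOF. By Theorem 1, it suffices to prove that $D\le\delta$. Otherwise, (5) gives a balanced pair $(\lambda,r)$ such that
$$c_0:=\inf_{\psi^{-1}(r)}L_\lambda>g(\lambda)+\delta\ .$$
Choose $y_0\in\{\psi\le r\}$ and $y_1\in\{\psi\ge r\}$ with $L_\lambda(y_i)<c_0$. Every path joining them meets $\psi^{-1}(r)$. By Theorem C, $L_\lambda$ has an asymptotic critical value $c\ge c_0$, contrary to the hypothesis. △

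**REMARK 5.** – Theorem 5 applies with $\delta=0$ whenever each $L_\lambda$ satisfies a Polyak–Łojasiewicz inequality
$$L_\lambda(y)-g(\lambda)\le C_\lambda\|L_\lambda'(y)\|^2\quad\text{for all }y\in Y\ .$$
In that case, $Y$ may be non-reflexive and $M_\lambda$ may be unbounded. A mountain pass argument is also used in [13], under the Palais–Smale condition, to verify uniqueness of the global minimum.

Finally, for the counting measure on $\mathbf N$, Theorem 1 gives the following extension of Theorem 2 of [13].

**COROLLARY 1.** – *Let $I\ne\emptyset$, and let $\{a_n\}$ be a non-negative sequence with sum $1$ and at least two non-zero terms. For $r\in I$, let $W(r)$ be the infimum of $\sum_na_n\varphi(u_n)$ over all $\{u_n\}\in l_p(Y)$ such that $\sum_na_n\psi(u_n)\le r$, both series being absolutely convergent.*

*Then $W=v$ on $I$ if and only if (S) holds. If $\{a_n\}$ is non-increasing and $a_n\le\sum_{k>n}a_k$ for all $n$, then, whether or not (S) holds,*
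$$W(r)=\max_{\lambda\in]a,b[}\ \inf_{y\in Y}\big(\varphi(y)+\lambda(\psi(y)-r)\big)\quad\text{for all }r\in I\ .$$

&nbsp;
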